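# Prior Mismatch Governs the Sample Complexity of VAEs with a Gaussian Noise Floor

Claude

*Autonomous unpublished manuscript*

## Abstract

Can the statistical cost of learning an autoencoder be described by its latent variables alone? We study this question for squared loss, data in the unit ball of $\mathbb R^d$, and encoders that add Gaussian noise of a fixed variance to $d_z$ latent coordinates. The KL term of a variational autoencoder (VAE) is the sum of a mutual information and a *prior mismatch*, the KL divergence of the aggregate posterior from the standard Gaussian prior. At fixed accuracy, confidence and noise level, $d\,(d_z+2)^{O((1+\kappa)^2)}$ samples suffice to compete with every such VAE whose mismatch is at most $\kappa$. Its encoder, decoder and mutual information are otherwise unrestricted. The learned model uses one additional discrete token of $O((1+\kappa)^2)$ nats. The same sample size yields a generative model whose squared 2-Wasserstein error is at most nine times the best reconstruction error in this class, up to the chosen accuracy. Conversely, for high-dimensional data, noise variance at most $1/2$, and $\kappa$ between a constant and $\sqrt{d_z}$, both tasks require $e^{\Omega(\kappa^2)}$ samples. The learners are not computationally efficient.

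## 1 Introduction

A VAE is trained by penalizing its reconstruction loss with a KL term on the latent variables (Kingma & Welling, 2014). One would like this term to explain generalization without reference to the size of the networks. Futami & Fujisawa (2025) pursued this goal for vector-quantized VAEs. They presented decoder-independent bounds for reconstruction and generation, and named continuous latent variables as an open direction.

The difficulty is that useful latent variables carry far more than $\log n$ nats. They can then identify the $n$ training points, and a lookup table achieves almost zero training loss. We therefore ask when *some* learner can match the best autoencoder, with no capacity assumption on that autoencoder. For encoders with a Gaussian noise floor, the answer depends on how far the aggregate posterior is from the prior.

### 1.1 Related work

Chérief-Abdellatif et al. (2022) bound the reconstruction gap through the complexity of the network parameters. Mbacke et al. (2023) use the latent KL term, with the networks held fixed. Sefidgaran et al. (2023), for classification, and Futami & Fujisawa (2025), for reconstruction, give bounds that omit the decoder but retain information terms of the learned encoder. Chakraborty & Bartlett (2024) obtain nonparametric rates for Wasserstein autoencoders under smoothness assumptions. Chen et al. (2023) learn generators that are assumed to be polynomials. The decomposition of the KL term used here is due to Hoffman & Johnson (2016).

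Our proof builds on the perturbation of Föllmer's drift that Eldan & Lee (2018) and Lehec (2016) developed for the Gaussian case of Talagrand's convolution conjecture. It also uses the linear estimator on broadcast trees of Kesten & Stigum (1966), and information contraction on trees as in Evans et al. (2000). Learning through low-degree expansions goes back to Linial et al. (1993). Polyanskiy & Verdú (2014) bound from above the divergence between the output of a good channel code and the capacity-achieving output. Our hard instances are codes of this kind.

### 1.2 Our contributions

We prove an oracle inequality with no complexity term for either the encoder or the decoder (Theorem 1). For bounded mismatch, and fixed accuracy and noise level, its sample size is polynomial, even when the mutual information is proportional to $d_z$. Behind it is a structural result: whatever bounded vector can be estimated through a weak Gaussian channel can be described, to the same accuracy, with about as many nats as the *square* of the output's divergence from white noise (Theorems 2 and 3). We then derive a guarantee for data generation (Theorem 4). Finally, we show that the exponent $\kappa^2$ is necessary (Theorem 5), so the logarithm of the worst-case sample complexity is determined up to a logarithmic factor.

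## 2 Preliminaries

We write $\gamma=N(0,I_{d_z})$, $[K]=\{1,\dots,K\}$, and $\operatorname{mmse}(X|Y)=\mathbb E\|X-\mathbb E[X|Y]\|^2$. The letters $c,C,C_i$ denote positive universal constants. Logarithms are natural.

### 2.1 Settings of the latent variable model

The data space $\mathcal X$ is the closed unit ball of $\mathbb R^d$. The training set $S=(S_1,\dots,S_n)$ and the test point $X$ are drawn independently from an arbitrary distribution $\mathcal D$ on $\mathcal X$. Fix $\sigma\in(0,1)$.

**Assumption 1 (noise floor).** *The encoder $q(\cdot|x)$ outputs $Z=U+\sigma\xi$, where $U\in\mathbb R^{d_z}$ is an arbitrary randomized function of $x$ and $\xi\sim\gamma$ is independent.*

Let $\mathcal Q_\sigma$ be the set of such encoders. It contains every Gaussian encoder with covariance at least $\sigma^2I$, whatever its mean function. With $\bar q=\mathbb E\,q(\cdot|X)$, define

$$
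\operatorname{Dist}(q)=\operatorname{mmse}(X|Z),\qquad \operatorname{Rate}(q)=\mathbb E\,\mathrm{KL}(q(\cdot|X)\|\gamma),\qquad \kappa(q)=\mathrm{KL}(\bar q\|\gamma).
$$

Here $\operatorname{Dist}(q)$ is the error of the best measurable decoder, and

$$
\operatorname{Rate}(q)=I(X;Z)+\kappa(q).
$$

### 2.2 The learning problem

For a weight $\lambda\ge0$, the benchmark is

$$
\mathrm{OPT}_\lambda(\kappa)=\inf\{\operatorname{Dist}(q)+\lambda\operatorname{Rate}(q):\ q\in\mathcal Q_\sigma,\ \kappa(q)\le\kappa\}.
$$

The learner knows $d,d_z,\sigma,\kappa,\lambda$ and sees only $S$. It returns an encoder $\hat q\in\mathcal Q_\sigma$, a token map $\hat J:\mathcal X\to[K]$, and a decoder $\hat g:[K]\times\mathbb R^{d_z}\to\mathcal X$. With a uniform prior on the token, its population VAE objective is

$$
\mathcal L_\lambda=\mathbb E\|X-\hat g(\hat J(X),Z)\|^2+\lambda\big(\operatorname{Rate}(\hat q)+\log K\big),\qquad Z\sim\hat q(\cdot|X).
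$$

## 3 Generalization of the reconstruction loss

### 3.1 An oracle inequality under prior mismatch

For $\varepsilon,\delta\in(0,1/2]$ and $\kappa\ge0$, set

$$
b=\left\lceil \frac{C_1(1+\kappa)^2}{\varepsilon^{13}}\right\rceil,\qquad K=2^b,\qquad k=\left\lceil \frac{C_2\,b}{\sigma^2\varepsilon^3}\right\rceil,
$$

$$
n_0=\frac{C_3}{\varepsilon^2}\left(d\,bK\binom{d_z+k}{k}+\log\frac1\delta\right).\tag{1}
$$

The following is the main result. Its proof is in Appendix D.

**Theorem 1.** *For suitable universal constants in Eq. (1), every $\lambda\ge0$ and every $n\ge n_0$, there is a learner such that, for every $\mathcal D$ on $\mathcal X$, with probability at least $1-\delta$,*

$$
\mathcal L_\lambda\le \mathrm{OPT}_\lambda(\kappa)+\lambda\log K+\varepsilon .
$$

The learner performs empirical risk minimization over decoders that are polynomials of degree $k$ in $z$, projected onto $\mathcal X$. Its encoder is unrestricted within $\mathcal Q_\sigma$.

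**Dependence on the mismatch.** For fixed $\varepsilon,\delta,\sigma$, the bound $\binom{d_z+k}{k}\le(e+ed_z/k)^k$ gives

$$
\log\frac{n_0}{d}=O\left((1+\kappa)^2\log\Big(2+\frac{d_z}{(1+\kappa)^2}\Big)\right).\tag{2}
$$

Thus $n_0/d$ is polynomial in $d_z$ for bounded $\kappa$, and is $e^{o(d_z)}$ for $\kappa=o(\sqrt{d_z})$. In the latter regime the extra rate $\log K$ is $o(d_z)$.

**Role of the mutual information.** It does not appear in Eq. (1). For example, if $U$ is a function of $X$ with law $N(0,(1-\sigma^2)I)$, then $\kappa(q)=0$ and $I(X;Z)=d_z\log(1/\sigma)$.

### 3.2 What a nearly white latent variable can reveal

The core of the argument concerns a weak Gaussian channel. Let $V=(X,\Theta)$ have any law $\mu$ on $\mathcal X\times\mathbb R^{d_z}$, and let

$$
W=\Theta+(1+\alpha)^{-1/2}\xi,\qquad h=\mathrm{KL}(\operatorname{law}(W)\|\gamma)<\infty,\tag{3}
$$

where $\alpha\ge0$ and $\xi\sim\gamma$ is independent of $V$.

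**Theorem 2.** *Let $\eta\in(0,1/2]$ and $\alpha\le\eta^3/12$. Under Eq. (3), there is an $\mathcal X$-valued random variable $\hat X$, jointly distributed with $X$, such that*

$$
\mathbb E\|X-\hat X\|^2\le\operatorname{mmse}(X|W)+3\eta,\qquad I(X;\hat X)\le C(1+h)^2\eta^{-8}.
$$

The bound is free of both dimensions, although $I(X;W)$ can be of order $\alpha d_z$ even when $h=0$.

In the proof (Appendix B), we pass $V$ through the channel and resample it from the posterior. After a truncation, this step reduces $r$ nats of information to roughly $h\sqrt r+\alpha r$. We repeat the step along a tree. The branching preserves the predictable part of $X$, while the information in the leaves falls to the fixed point $r\approx h^2$.

Conditioning on a slightly noisier copy of $Z$ turns any encoder in $\mathcal Q_\sigma$ into a weak channel. This leads to the next result, proved in Appendix C.

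**Theorem 3.** *Let $q\in\mathcal Q_\sigma$ satisfy $\kappa(q)\le\kappa$, and let $\varepsilon\in(0,1/2]$. Put $\tau=c\sigma^2\varepsilon^3$ and $F=\sqrt{1-\tau}\,Z+\sqrt\tau\,\xi'$, with $\xi'\sim\gamma$ independent. For every integer $b\ge C(1+\kappa)^2\varepsilon^{-13}$, there is a measurable $J:\mathcal X\to\{-1,1\}^b$ such that*

$$
\operatorname{mmse}(X|J(X),F)\le\operatorname{mmse}(X|Z)+\varepsilon .
$$

A short token therefore compensates for additional noise on all $d_z$ coordinates. Averaging the decoder over that noise makes it approximately a low-degree polynomial.

### 3.3 Comparison with existing bounds

The generation bound of Futami & Fujisawa (2025) contains the square root of the whole empirical KL term, and their convergence rates for reconstruction use an encoder class of bounded capacity. Theorem 1 involves only the mismatch part of the KL term and needs no capacity bound. The two kinds of guarantee have different targets. Theirs concern the gap of a given algorithm with discrete latent variables, whereas Theorem 1 concerns the excess risk of a particular learner.

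When $\kappa=0$, the variable $U$ must be Gaussian, and a Hermite expansion of the decoder suffices. That argument does not extend by continuity. For any $\kappa>0$, the law of $U$ can be supported on a finite codebook and hence be singular to every Gaussian.

## 4 Data generation guarantee for the encoder–decoder model

A decoder $g$ and a prior $\pi$ on $[K]\times\mathbb R^{d_z}$ generate the pushforward distribution $g\#\pi$. Let $W_2$ denote the 2-Wasserstein distance.

**Theorem 4.** *For $n\ge n_0$, there is a learner returning a decoder $\hat g$ and a prior $\hat\pi$ such that, for every $\mathcal D$ on $\mathcal X$, with probability at least $1-\delta$,*

$$
W_2^2(\mathcal D,\hat g\#\hat\pi)\le 9\big(\mathrm{OPT}_0(\kappa)+\varepsilon\big).
$$

The proof is in Appendix E. The mismatch affects the sample size but leaves no additive term in the error, because the prior is learned as well. The benchmark VAE needs only to reconstruct well; its own samples may be poor.

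## 5 Optimality of the dependence on the mismatch

In this section, a learner may use any latent space, prior, encoder and decoder. Its objective $\mathcal L_\lambda$ is its population reconstruction error plus $\lambda$ times its population KL term.

**Theorem 5.** *Let $\sigma^2\le1/2$, $C\le\kappa\le\sqrt{d_z}$, $d\ge C\kappa^2$, $\lambda=2/d$ and $n\le e^{c\kappa^2}$.*

1. *For every learner, there is a $\mathcal D$ with $\mathrm{OPT}_\lambda(\kappa)\le0.01$ on which $\mathcal L_\lambda\ge1/2$ with probability at least $0.9$.*
2. *For every distribution estimator $\hat\mu$, there is a $\mathcal D$ with $\mathrm{OPT}_0(\kappa)\le0.01$ on which $W_2^2(\mathcal D,\hat\mu)\ge1/2$ with probability at least $0.9$.*

The proof is in Appendix F. Take $\varepsilon=0.01$, and let $d$ be a large enough constant multiple of $\kappa^2$ that $\lambda\log K\le0.01$. Theorems 1 and 4 then give errors below $0.2$. For fixed $\sigma$ and $\delta$, the logarithm of the sample size needed for these guarantees thus lies between constant multiples of

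$$
\kappa^2\qquad\text{and}\qquad\kappa^2\log(2+d_z/\kappa^2).
$$

The two bounds match when $\kappa\asymp\sqrt{d_z}$, where the sample complexity becomes exponential in $d_z$.

## 6 Conclusion and limitations

Under a Gaussian noise floor, closeness of the aggregate posterior to the prior is enough to make an autoencoder learnable, whatever its encoder and decoder. Several limitations remain.

- A logarithmic factor separates the upper and lower exponents, and the powers of $\varepsilon$ have not been optimized.
- The learners search an exponentially large class. They choose their own encoder and use an extra token, so the results do not certify a given trained network.
- The analysis requires bounded data and squared loss. It does not cover purely discrete latent noise, because the coupling in Lemma 1 is Gaussian.

## A Auxiliary definitions and lemmas

If $\ell=\log(d\nu/d\nu')$ for probability measures $\nu,\nu'$, the inequalities $t\log(1/t)\le1/e$ and $\log t\le t/e$ give

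$$
\mathbb E_\nu\ell_-\le1/e,\qquad \mathbb E_{\nu'}\ell_+\le1/e,\qquad \mathbb E_\nu|\ell|\le\mathrm{KL}(\nu\|\nu')+1.\tag{4}
$$

Consider the model in Eq. (3). Finiteness of $h$ implies $\mathbb E\|\Theta\|^2<\infty$. The posterior of $V$ given $W=w$ is

$$
\mu_w(dv)=\exp\Big((1+\alpha)\big(\langle\theta,w\rangle-\tfrac12\|\theta\|^2\big)-\Lambda(w)\Big)\mu(dv),
$$

where the normalizer $\Lambda$ is smooth and convex. The log-density of $W$ with respect to $\gamma$ is

$$
\ell(w)=\Lambda(w)-\tfrac\alpha2\|w\|^2+\tfrac{d_z}2\log(1+\alpha).\tag{5}
$$

The gradient $\nabla\ell(w)=(1+\alpha)\mathbb E[\Theta|W=w]-\alpha w$ grows at most linearly. Indeed, $\mu_w$ reweights $\mu$ by a decreasing function of $\|\theta-w\|$, so $\mathbb E_{\mu_w}\|\Theta-w\|^2\le\mathbb E_\mu\|\Theta-w\|^2$. The exponential family formula for KL divergence gives

$$
\mathrm{KL}(\mu_w\|\mu_{w'})=\ell(w')-\ell(w)+\langle\nabla\ell(w),w-w'\rangle+\tfrac\alpha2\|w-w'\|^2.\tag{6}
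$$

The first lemma is the perturbation argument of Eldan & Lee (2018) and Lehec (2016), in differential form.

**Lemma 1.** *Under Eq. (3) with $\alpha\le1$, there is a coupling $W=B+D$ with $B\sim\gamma$ and $\mathbb E\|D\|^2\le2h$ that has the following property. For every $C^1$ function $\phi:\mathbb R^{d_z}\to[0,A]$ whose gradient grows at most linearly,*

$$
\mathbb E\langle\nabla\phi(W),D\rangle\le A\sqrt h .
$$

*Proof.* We use two standard facts.

(a) Föllmer's drift provides a Brownian motion $(B_s)$ and an adapted process $(u_s)$ such that $W=B_1+\int_0^1u_s\,ds$ has the required law, $\mathbb E\int_0^1\|u_s\|^2ds=2h$, and $u_s=\mathbb E[\nabla\ell(W)|\mathcal F_s]$ (Lehec, 2013, Theorem 2 and Section 2.5; Eldan & Lee, 2018, Theorem 2.1 and Fact 2.2). Here $\nabla\ell(W)$ is square integrable by linear growth.

(b) For every adapted $u'$, the law of $B_1+\int_0^1u'_s\,ds$ has KL divergence at most $\frac12\mathbb E\int_0^1\|u'_s\|^2ds$ from $\gamma$ (Lehec, 2013, Proposition 1).

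Put $B=B_1$ and $D=\int_0^1u_s\,ds$. By (a), $\mathbb E\|D\|^2\le2h$ and $\mathbb E\langle\nabla\ell(W),D\rangle=2h$. By Eq. (5) and convexity of $\Lambda$, for $t>0$,

$$
\mathbb E\,\ell(W+tD)\ge h+2th-\alpha t^2h .
$$

Applying (b) to $(1+t)u$, we obtain

$$
\mathrm{KL}\big(\operatorname{law}(W+tD)\,\|\operatorname{law}(W)\big)\le(1+t)^2h-\mathbb E\,\ell(W+tD)\le2t^2h .
$$

Pinsker's inequality now gives $\mathbb E\phi(W+tD)-\mathbb E\phi(W)\le At\sqrt h$. Divide by $t$ and let $t\downarrow0$, using dominated convergence. ∎

The next two lemmas are standard.

**Lemma 2.** *Let $X,\hat X\in\mathcal X$, $I(X;\hat X)\le r$ and $\eta\in(0,1)$. There is a set $\mathcal C\subset\mathcal X$ of size at most $N=\lceil\eta^{-1}e^{(r+1)/\eta}\rceil$ with*

$$
\mathbb E\min_{y\in\mathcal C}\|X-y\|^2\le\mathbb E\|X-\hat X\|^2+8\eta .
$$

*Proof.* Let $\imath$ be the information density and $t=(r+1)/\eta$. By Eq. (4), $\Pr(\imath>t)\le\eta$. Draw $N$ independent candidates from the law of $\hat X$. Given $x$, accept a candidate $y$ with probability $e^{\imath(x,y)-t}\mathbf 1\{\imath(x,y)\le t\}$.

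Put $p_x=\Pr(\imath\le t|X=x)$. Some candidate is accepted with probability at least $1-\exp(-p_x/\eta)\ge(1-\eta)p_x$. The first accepted candidate has the law of $\hat X$ given $X=x$ and $\imath\le t$. Since squared distances are at most $4$, the expected minimum is at most

$$
\mathbb E\big[\|x-\hat X\|^2\mathbf 1\{\imath\le t\}\,\big|\,X=x\big]+4(1-p_x)+4\eta .
$$

Average over $x$, and fix a list that does at least as well as the average. ∎

Define $(T_\rho G)(z)=\mathbb E\,G(\rho z+\sqrt{1-\rho^2}\,\xi)$.

**Lemma 3.** *Let $s>0$, $0\le\rho\le e^{-s}$, $A\ge1>\zeta>0$ and $k\ge s^{-1}\log(2A/\zeta)$. The set $\{T_\rho G:\|G\|_{L^2(\gamma;\mathbb R^p)}\le A\}$ has a $\zeta$-net in $L^2(\gamma;\mathbb R^p)$ that consists of polynomials of degree at most $k$ and has log-cardinality at most $p\binom{d_z+k}{k}\log(5A/\zeta)$.*

*Proof.* The operator $T_\rho$ multiplies the Hermite component of degree $j$ by $\rho^j$. The components above degree $k$ therefore have total norm at most $\zeta/2$. The rest lies in a ball of radius $A$ and dimension $p\binom{d_z+k}{k}$, which we cover at radius $\zeta/2$. ∎

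## B Proof of Theorem 2

Put $M=(1+h)/\eta$. Choose a continuous $\chi:\mathbb R\to[0,1]$ that equals $1$ on $[-M,M]$ and vanishes outside $[-2M,2M]$.

A *replica step* from $V$ first draws $W$ from the channel. Then, independently given $W$, it draws a state $V'\sim\mu_W$ and a bit $R$ with $\Pr(R=1|W)=\chi(\ell(W))$. The pairs $(V,W)$ and $(V',W)$ have the same law. By Eq. (4), $\Pr(R=0)\le\eta$.

### B.1 Contraction of information in one step

**Lemma 4.** *Let $Y$ be obtained from $V'$ through any channel with $r=I(V';Y)<\infty$. Let $Y^+$ equal $Y$ if $R=1$, and an erasure symbol otherwise. Then*

$$
I(V;Y^+)\le2+4M\sqrt{h+r}+\alpha(h+r).
$$

*Proof.* Given $Y=y$, the variable $W$ again has the form in Eq. (3), with the same $\alpha$ and a different law of $\Theta$. Its divergence $h_y$ from $\gamma$ satisfies

$$
\mathbb E\,h_Y=h+I(Y;W)\le h+r .
$$

Write $\mathbb E_y$ for expectation given $Y=y$. Throughout, $\ell$ and $\mu_w$ refer to the unconditional model, and $\chi$ abbreviates $\chi(\ell(W))$.

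Given $(W,Y,R)$, the law of $V$ is $\mu_W$. Hence, given $Y=y$, the law of $V$ on the event $R=1$ is the measure $\nu_y=\mathbb E_y[\chi\mu_W]$, of mass $p_y=\mathbb E_y\chi$. Let $\nu_*=\int\mu_w\,\gamma(dw)$. The chain rule and the variational upper bound on mutual information give

$$
I(V;Y^+)\le\log2+\mathbb E\big[p_Y\,\mathrm{KL}(\nu_Y/p_Y\,\|\,\nu_*)\big].\tag{7}
$$

Fix $y$ with $p_y>0$ and $h_y<\infty$. Apply Lemma 1 to the conditional law of $W$, obtaining $W=B+D$. The measure $\nu'_y=\mathbb E_y[\chi\mu_B]$ has mass $p_y$. Because $B\sim\gamma$, it satisfies $\nu'_y\le\nu_*$. This domination and the joint convexity of KL divergence yield

$$
\begin{aligned}
p_y\,\mathrm{KL}(\nu_y/p_y\|\nu_*)&\le p_y\,\mathrm{KL}(\nu_y/p_y\|\nu'_y/p_y)+p_y\log(1/p_y)\\
&\le\mathbb E_y\big[\chi\,\mathrm{KL}(\mu_W\|\mu_B)\big]+1/e .
\end{aligned}
$$

We expand the last divergence by Eq. (6) and bound its four terms.

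- By Eq. (4), $\mathbb E_y[\chi\ell(B)]\le1/e$.
- We have $-\mathbb E_y[\chi\ell(W)]\le\mathbb E_y\ell_-(W)$, whose average over $y$ is at most $1/e$.
- The function $\phi(w)=\int_{-\infty}^{\ell(w)}\chi(t)\,dt$ takes values in $[0,4M]$ and has gradient $\chi(\ell)\nabla\ell$. Lemma 1 gives $\mathbb E_y[\chi\langle\nabla\ell(W),D\rangle]\le4M\sqrt{h_y}$.
- The quadratic term is at most $\frac\alpha2\mathbb E_y\|D\|^2\le\alpha h_y$.

Substitute these bounds into Eq. (7), apply Jensen's inequality, and use $\log2+3/e<2$. ∎

### B.2 Reconstruction from a tree of replicas

On $L^2(\mu;\mathbb R^d)$, define $(\mathsf Pf)(V)=\mathbb E[Rf(V')|V]$. The identity

$$
\langle f,\mathsf Pf'\rangle=\mathbb E\Big[\chi(\ell(W))\big\langle\mathbb E[f(V)|W],\mathbb E[f'(V)|W]\big\rangle\Big]
$$

shows that $\mathsf P$ is self-adjoint with $0\le\mathsf P\le I$.

Let $\mathsf x$ be the map $V\mapsto X$, and let $f=\mathbf 1_{[\eta,1]}(\mathsf P)\mathsf x$ be its spectral projection. Then

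$$
\mathbb E\|\mathbb E[X|W]\|^2-\eta\le\langle\mathsf x,\mathsf P\mathsf x\rangle\le\|f\|^2+\eta ,
$$

and consequently

$$
\|\mathsf x-f\|^2=\|\mathsf x\|^2-\|f\|^2\le\operatorname{mmse}(X|W)+2\eta .\tag{8}
$$

Inverting $\mathsf P$ on this spectral subspace, define $f_t=\mathsf P^{-t}f$. Thus $\|f_t\|\le\eta^{-t}$ and $\mathsf Pf_{t+1}=f_t$.

Let $m=\lceil2\eta^{-3}\rceil\le3\eta^{-3}$. Place $V$ at the root of an $m$-ary tree. Generate the state $V_v$ and the bit $R_v$ of each child by an independent replica step from its parent. Every state has marginal law $\mu$. Call a vertex *alive* if all bits on its path from the root equal $1$, and set

$$
E_t=m^{-t}\sum_{v\text{ alive at depth }t}f_t(V_v).
$$

In particular, $E_0=f(V)$. Conditionally on the first $t$ levels, $E_{t+1}-E_t$ is $m^{-(t+1)}$ times a sum of independent centered terms

$$
R_{v'}f_{t+1}(V_{v'})-f_t(V_v),
$$

one for each child $v'$ of an alive vertex $v$ at depth $t$. Hence $(E_t)$ is a martingale, and

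$$
\mathbb E\|E_{t+1}-E_t\|^2\le m^{-(t+1)}\|f_{t+1}\|^2\le(\eta/2)^{t+1}.
$$

These increments are orthogonal to one another and to $X-E_0$. Summing them and using Eq. (8), we obtain, for every $t$,

$$
\mathbb E\|X-E_t\|^2\le\operatorname{mmse}(X|W)+3\eta .\tag{9}
$$

### B.3 Information carried by the leaves

Define $Y_0=V$. Recursively, let $Y_{t+1}$ list, for each child of the root, the variable $Y_t$ of that child's subtree, erased if the child's bit is $0$. Then $E_t$ is a function of $Y_t$.

Put $r_t=I(V;Y_t)$. The $m$ entries of $Y_{t+1}$ are conditionally independent given $V$, so their joint information is at most the sum of their individual informations. In particular, $r_1\le mI(V;W)<\infty$, since $\Theta$ has a finite second moment.

For $t\ge1$, put $s_t=h+r_t$. Lemma 4 and $m\alpha\le1/4$ give

$$
s_{t+1}\le h+2m+4mM\sqrt{s_t}+\frac{s_t}4\le h+2m+16m^2M^2+\frac{s_t}2 .
$$

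Therefore $r_t\le C(1+h)^2\eta^{-8}$ for all large $t$. For such a $t$, let $\hat X$ be the projection of $E_t$ onto $\mathcal X$. Equation (9) and data processing complete the proof. ∎

## C Proof of Theorem 3

Set $\eta=\varepsilon/17$, $\tau=\sigma^2\eta^3/12$ and $\rho=\sqrt{1-\tau}$.

### C.1 A short list given the noisier latent variable

Let $W=\sqrt\tau Z-\rho\xi'$. The pair $(F,W)$ is an orthogonal transformation of $(Z,\xi')$. Hence $\operatorname{mmse}(X|F,W)=\operatorname{mmse}(X|Z)$. By the chain rule, the divergence $h_F=\mathrm{KL}(\operatorname{law}(W|F)\|\gamma)$ satisfies $\mathbb E\,h_F\le\kappa$.

Given $(X,U)$, each coordinate of $(F,W)$ is a Gaussian pair with covariance determinant $\sigma^2$, and the $F$-coordinate has variance $\rho^2\sigma^2+\tau$. Thus, given $(X,U,F)$, the variable $W$ is Gaussian with covariance

$$
\frac{\sigma^2}{\rho^2\sigma^2+\tau}I=\frac1{1+\alpha}I,\qquad\alpha=\tau(\sigma^{-2}-1)\le\frac{\eta^3}{12}.
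$$

Conditionally on $F$, we are therefore in the model of Eq. (3).

With probability at least $1-\eta$, we have $h_F\le(1+\kappa)/\eta$. On this event, apply Theorem 2 and then Lemma 2 conditionally on $F$. Otherwise use the list $\{0\}$. This gives lists $\mathcal C_F\subset\mathcal X$ with

$$
\log|\mathcal C_F|\le C(1+\kappa)^2\eta^{-11},\qquad\mathbb E\min_{y\in\mathcal C_F}\|X-y\|^2\le\operatorname{mmse}(X|Z)+13\eta .\tag{10}
$$

One $\eta$ in this bound pays for measurability. We enumerate the lists of the allowed size with rational entries, and take the first whose conditional error is within $\eta$ of the infimum.

### C.2 Selecting from the list

The encoder does not know $F$, so it sends a sketch that works for any list. We use the random hyperplanes of Charikar (2002).

Let $\tilde x=(x,\sqrt{1-\|x\|^2})$, and draw $G_1,\dots,G_b\sim N(0,I_{d+1})$ independently of everything else. Set

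$$
J_i(x)=\operatorname{sign}\langle G_i,\tilde x\rangle,\qquad \bar x=\frac{\sqrt{\pi/2}}{b}\sum_{i=1}^bJ_i(x)G_i .
$$

Embed $y\in\mathcal X$ in $\mathbb R^{d+1}$ with last coordinate zero, and let $y_\perp$ be its component orthogonal to $\tilde x$. The variable $J_i(x)\langle G_i,y\rangle$ has the law of $\langle x,y\rangle|g_1|+\|y_\perp\|g_2$, with $g_1,g_2$ independent standard Gaussians. This is a 1-Lipschitz function of $(g_1,g_2)$ with mean $\sqrt{2/\pi}\langle x,y\rangle$.

By Gaussian concentration, $\langle y,\bar x-\tilde x\rangle$ is centered and sub-Gaussian with variance proxy $\pi/(2b)$. Conditionally on $X=x$ and $F$, it follows that

$$
\mathbb E\max_{y\in\mathcal C_F}|\langle y,\bar x-\tilde x\rangle|\le\sqrt{\pi\log(2|\mathcal C_F|)/b}\le\eta ,
$$

provided $b\ge C(1+\kappa)^2\eta^{-13}$.

The decoder chooses the $y\in\mathcal C_F$ that maximizes $2\langle y,\bar x\rangle-\|y\|^2$. Its squared error exceeds the minimum over the list by at most four times the displayed maximum. By Eq. (10), its expected error is at most $\operatorname{mmse}(X|Z)+17\eta$. Fix vectors $G_1,\dots,G_b$ that do at least as well as this average. The decoder is then a function of $(J(X),F)$. ∎

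## D Proof of Theorem 1

It suffices to prove Theorems 1 and 4 for $\varepsilon\le1/4$ with $C\varepsilon$ in place of $\varepsilon$, and then rescale. We identify $\{-1,1\}^b$ with $[K]$.

### D.1 A universal finite family

**Lemma 5.** *There are finite sets $\mathcal G$ of decoders and $\Pi$ of priors on $[K]\times\mathbb R^{d_z}$, independent of $\mathcal D$, with*

$$
\log|\mathcal G|+\log|\Pi|\le C\,d\,bK\binom{d_z+k}{k}
$$

*and the following property. For every $\mathcal D$ and every $q\in\mathcal Q_\sigma$ with $\kappa(q)\le\kappa$, there are a token map $J$, an encoder $q'\in\mathcal Q_\sigma$ with output $Z'$, and $g\in\mathcal G$, $\pi\in\Pi$ such that $\operatorname{Rate}(q')\le\operatorname{Rate}(q)$ and*

$$
\mathbb E\|X-g(J(X),Z')\|^2\le\operatorname{Dist}(q)+13\varepsilon,\qquad \mathrm{TV}\big(\operatorname{law}(J(X),Z'),\pi\big)\le2\varepsilon .
$$

*Proof.* **The families.** Take $\tau$ from Theorem 3, and put

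$$
\rho=(1-\tau)^{1/4},\qquad M=(1+\kappa)/\varepsilon,\qquad\zeta=\varepsilon e^{-M}/K .
$$

Apply Lemma 3 with $s=\tau/4$ and $A=e^M$, once with $p=d$ and once with $p=1$. Since $\log(5A/\zeta)\le Cb$, the degree $k$ in Eq. (1) suffices.

Let $\mathcal G$ consist of the $K$-tuples from the first net, projected pointwise onto $\mathcal X$. Let $\Pi$ consist of the normalized positive parts of $K$-tuples from the second net, viewed as densities with respect to counting measure times $\gamma$. We discard tuples whose positive part vanishes. The size bound follows.

**The encoder.** Take $J=J(X)$ from Theorem 3, and let $Z'=\rho Z+\sqrt{1-\rho^2}\,\xi_1$ with $\xi_1\sim\gamma$ independent. Its noise variance is at least $\sigma^2$. The added channel preserves $\gamma$, so it increases neither the rate nor the mismatch. A second application of the same channel produces $F$.

**The decoder.** Put $G_j(F)=\mathbb E[X|J=j,F]$ and $g_j=T_\rho G_j$, both with values in $\mathcal X$. Jensen's inequality gives

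$$
\mathbb E\|X-g_J(Z')\|^2\le\operatorname{mmse}(X|J,F)\le\operatorname{Dist}(q)+\varepsilon .
$$

Choose $g\in\mathcal G$ with $\|g(j,\cdot)-g_j\|_{L^2(\gamma)}\le\zeta$ for all $j$. By Eq. (4), the density of $Z'$ with respect to $\gamma$ exceeds $e^M$ at $Z'$ with probability at most $\varepsilon$. Therefore

$$
\mathbb E\|g(J,Z')-g_J(Z')\|\le2\varepsilon+Ke^M\zeta=3\varepsilon .
$$

Squared distance is 4-Lipschitz in each argument on $\mathcal X$, which gives the reconstruction bound.

**The prior.** Let $(a_j)$ be the density of $(J,Z)$, and put $a=\sum_ja_j$. By reversibility, $(J,Z')$ has density $(T_\rho a_j)$. The truncations $\tilde a_j=a_j\mathbf 1\{a\le e^M\}$ satisfy

$$
\|\tilde a_j\|_{L^2(\gamma)}\le e^M,\qquad\sum_j\|a_j-\tilde a_j\|_{L^1(\gamma)}\le\varepsilon .
$$

Approximate each $T_\rho\tilde a_j$ within $\zeta$ from the second net, and take positive parts. Since $T_\rho$ contracts $L^1(\gamma)$, the total $L^1$ error is at most $2\varepsilon$. Normalization at most doubles it, which gives the total variation bound. ∎

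### D.2 Empirical risk minimization

Let $\mathcal N_\sigma$ be the set of laws $\nu=\nu_0*N(0,\sigma^2I)$ with $\mathrm{KL}(\nu\|\gamma)<\infty$. For $g\in\mathcal G$, define

$$
l_g(x)=\inf_{j\in[K],\ \nu\in\mathcal N_\sigma}\Big\{\mathbb E_{Z\sim\nu}\|x-g(j,Z)\|^2+\lambda\,\mathrm{KL}(\nu\|\gamma)\Big\}.
$$

Because $\gamma\in\mathcal N_\sigma$, we have $0\le l_g\le4$. Let $\hat g$ minimize $\frac1n\sum_il_g(S_i)$ over $\mathcal G$. For $n\ge n_0$, Hoeffding's inequality and a union bound give, with probability at least $1-\delta$,

$$
\mathbb E\,l_{\hat g}(X)\le\min_{g\in\mathcal G}\mathbb E\,l_g(X)+2\varepsilon .
$$

An encoder with finite mismatch has finite rate, since $U$ then has a finite second moment. We may therefore substitute $j=J(x)$ and $\nu=q'(\cdot|x)$ from Lemma 5. This shows that the minimum is at most $\mathrm{OPT}_\lambda(\kappa)+13\varepsilon$.

It remains to define the encoder. Choose an $\varepsilon$-optimal pair $(j,\nu)$ for $l_{\hat g}$ at each point of a finite $\varepsilon$-net of $\mathcal X$, and encode $x$ with the pair of its nearest net point. The expression in braces is 4-Lipschitz in $x$, so this measurable encoder loses at most $9\varepsilon$. Adding the token cost $\lambda\log K$ completes the proof. ∎

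## E Proof of Theorem 4

List the distributions $g\#\pi$, for $(g,\pi)\in\mathcal G\times\Pi$, as $\mu_1,\dots,\mu_T$. Let $\mu_{i_*}$ be closest to $\mathcal D$. Coupling $(J,Z')$ optimally with $\pi$ in Lemma 5 gives

$$
W_2^2(\mathcal D,\mu_{i_*})\le\mathrm{OPT}_0(\kappa)+21\varepsilon .\tag{11}
$$

We select a candidate by adapting the minimum distance method of Yatracos (1985). For $i<j$, Kantorovich duality provides continuous functions $\varphi,\psi$ on $\mathcal X$ with

$$
\varphi(x)+\psi(y)\le\tfrac12\|x-y\|^2,\qquad\int\varphi\,d\mu_i+\int\psi\,d\mu_j=\tfrac12W_2^2(\mu_i,\mu_j).
$$

Put $f(w)=\min_{x\in\mathcal X}\{\|x-w\|^2-\varphi(x)\}$, whose oscillation on $\mathcal X$ is at most $4$. Using $\frac12\|x-y\|^2\le\|x-w\|^2+\|w-y\|^2$, we obtain

$$
f(w)+\varphi(x)\le\|w-x\|^2,\qquad-f(w)+\psi(y)\le\|w-y\|^2 .
$$

Define $t_{ij}=f+\int\varphi\,d\mu_i$, $t_{ji}=-f+\int\psi\,d\mu_j$ and $t_{ii}=0$. For all $i,j$,

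$$
t_{ij}+t_{ji}=\tfrac12W_2^2(\mu_i,\mu_j),\qquad\mathbb E\,t_{ij}(X)\le W_2^2(\mathcal D,\mu_i).
$$

Let $\hat t_{ij}$ be the empirical means, and choose $\hat\imath$ to minimize $\max_j\hat t_{ij}$. For $n\ge n_0$, all empirical means are within $\varepsilon$ of their expectations with probability at least $1-\delta$. On this event,

$$
\tfrac12W_2^2(\mu_{\hat\imath},\mu_{i_*})=\hat t_{\hat\imath i_*}+\hat t_{i_*\hat\imath}\le2\max_j\hat t_{i_*j}\le2\big(W_2^2(\mathcal D,\mu_{i_*})+\varepsilon\big).
$$

The triangle inequality gives $W_2^2(\mathcal D,\mu_{\hat\imath})\le9(W_2^2(\mathcal D,\mu_{i_*})+\varepsilon)$. Equation (11) completes the proof. ∎

## F Proof of Theorem 5

### F.1 A large code with small mismatch

Let $A=100$, and put

$$
p=\left\lfloor\frac{\kappa^2}{9(A+2)^2}\right\rfloor\le d_z,\qquad N=\left\lceil\exp\Big(\frac p2\log2-A\sqrt p\Big)\right\rceil .
$$

When $\kappa$ exceeds a universal constant, $p/4\le\log N\le p$.

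Draw $N$ independent codewords from $N(0,I_p/2)$, and send a uniformly chosen one through additive noise $N(0,I_p/2)$. For this input distribution, the information density $\imath$ has mean $\frac p2\log2$ and variance $p/2$. Threshold decoding at level $\log N+\sqrt p$ has expected error probability at most

$$
\Pr(\imath\le\log N+\sqrt p)+e^{-\sqrt p}\le\frac1{2(A-2)^2}+e^{-\sqrt p}.
$$

Jensen's inequality over the codewords that were not sent, as in Hou & Kramer (2013), bounds the expected divergence of the output from $N(0,I_p)$ by

$$
\mathbb E\log(1+e^{\imath}/N)\le\log2+\mathbb E(\imath-\log N)_+\le(A+2)\sqrt p .
$$

By Markov's inequality, some codebook has error probability at most $0.001$ and output divergence at most $3(A+2)\sqrt p\le\kappa$. Fix this codebook, and fill the other $d_z-p$ latent coordinates with independent standard Gaussians.

Draw $v_1,\dots,v_N$ independently and uniformly from the unit sphere of $\mathbb R^d$, and let $\mathcal D_v$ be uniform on these points. The encoder that sends codeword $j$ on input $v_j$ belongs to $\mathcal Q_\sigma$. It has mismatch at most $\kappa$, distortion at most $0.004$, and rate at most $\log N+\kappa\le2\kappa^2$. Thus, almost surely,

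$$
\mathrm{OPT}_0(\kappa)\le\mathrm{OPT}_{2/d}(\kappa)\le0.01
$$

when $d\ge C\kappa^2$.

### F.2 Unseen points cannot be learned

For a small enough $c$, we have $n\le N/10$. Condition on the sampled indices, their vectors, and the learner's randomness. The learner's output is now fixed. At least $0.9N$ of the vectors are unseen, and they remain independent and uniform. A uniform unit vector $v$ satisfies $\mathbb E\,e^{\langle v,y\rangle}\le e^{\|y\|^2/(2d)}$.

**Reconstruction.** Let $\pi$ and $g$ be the learned prior and decoder. By the Donsker–Varadhan inequality, the objective at $v$ under any encoder is at least

$$
L(v)=-\lambda\log\int e^{-\|v-g(z)\|^2/\lambda}\,\pi(dz)\ge0 .
$$

For $\lambda=2/d$ and every $y\in\mathbb R^d$,

$$
\mathbb E\,e^{-\|v-y\|^2/\lambda}\le\exp\Big(-\frac{1+\|y\|^2}{\lambda}+\frac{2\|y\|^2}{\lambda^2d}\Big)=e^{-1/\lambda}.
$$

Hence $\Pr(L(v)\le3/4)\le e^{-d/8}\le0.01$. By Markov's inequality, with probability at least $0.9$, at most $0.1N$ unseen points have $L(v)\le3/4$. On that event, $\mathcal L_\lambda\ge0.8\cdot\frac34>\frac12$.

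**Generation.** Put $e_y=y/\|y\|$, with $e_0=0$. For a unit vector $v$, we have $\|v-y\|^2\ge1-|\langle v,e_y\rangle|$. Applying this inside any coupling gives

$$
W_2^2(\mathcal D_v,\hat\mu)\ge0.9-\int\max_{j\text{ unseen}}|\langle v_j,e_y\rangle|\,\hat\mu(dy).
$$

The integral has expectation at most $\sqrt{2\log(2N)/d}\le0.02$. It is therefore at most $0.2$ with probability at least $0.9$, and then $W_2^2(\mathcal D_v,\hat\mu)>1/2$.

Both probability bounds hold on average over $v_1,\dots,v_N$. Each therefore holds for some fixed choice of these vectors. ∎
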